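\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}
\title{On Shaping Lattice Quantization Noise\\ with One Random Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Gariby and Erez that lattice quantization noise can approach, in divergence per dimension, any i.i.d.\ law whose marginal density is supported on a compact interval and is bounded above and away from zero there. The proof uses one random vector and needs neither discretization nor the law of large numbers. It also removes the continuity assumption and bounds the total divergence in dimension $n$ by $O(\log n)$.
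\end{abstract}

\section{Introduction}
The error of a lattice quantizer with subtractive dither is uniform over a cell of the lattice, whatever the input. Its law is therefore set by two design choices, the lattice and the cell. Zamir and Feder \cite{ZF} showed that with Voronoi cells of suitable lattices, this \emph{lattice quantization noise} (LQN) approaches white Gaussian noise in divergence per dimension. Gariby and Erez \cite{GE} showed that with general cells the target may be any i.i.d.\ law whose marginal density is continuous and positive on an interval $[-A,A]$ and zero elsewhere.

The proof in \cite{GE} passes through a finite alphabet. The target is quantized to a prime number of levels, and a Construction~A lattice is drawn from Loeliger's ensemble \cite{Loeliger}. A discrete cell is then assembled from typical sequences. Finally the cell is thickened by small cubes, and the resulting error is controlled by uniform continuity.

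We know of no other proof of this theorem, though several results are close to it. Ordentlich and Erez \cite{OE} simplified the existence proof for lattices that are good for mean-square error, using Construction~A with a growing prime. Ling and Li \cite{LL} obtained prescribed error laws exactly, by allowing cells of many shapes and randomized quantizers. For Haar-random lattices there are bounds on the probability of missing an arbitrary measurable set, see, e.g., \cite{Athreya}. These rest on mean value formulas over the space of lattices. They also leave a small part of the cell uncontrolled, whereas the divergence is infinite if any part of positive volume lies outside the support of the target.

In this note we work directly in $\RR^n$. The starting point is that a random arithmetic progression on a torus has pairwise independent terms. Such a progression is not a group, but it lifts to a lattice if one extra coordinate is used to record the index of the term. The resulting cell lies entirely inside the support, and the extra coordinate costs only a constant in divergence. Thus the finite field, the code, and the passage to and from a discrete alphabet all disappear. We also replace the typical set by a level set of the density found by the pigeonhole principle, so that no limit theorem is needed.

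The tools are classical. Lattices obtained by adjoining one random vector to a fixed lattice in a hyperplane go back to the proof of the Minkowski--Hlawka theorem by Davenport and Rogers \cite{DR}. Hitting a set with a random progression is the two-point sampling of Chor and Goldreich \cite{CG}. Slicing a density into level sets is standard in information-spectrum arguments \cite{Han}, and such layers are used for lattice coverings in \cite{LiLiu}. From \cite{GE} we keep the plan of choosing coset representatives in a good set when possible, bounding the failures by Chebyshev's inequality, and charging them at the minimum of the density.

Section~\ref{sec:pre} states the results. Section~\ref{sec:ens} constructs the lattice and its cell, and Section~\ref{sec:proof} completes the proof of the main theorem. Section~\ref{sec:disc} treats the discrete counterpart, on which the main theorem no longer depends.

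\section{Preliminaries and Main Result}
\label{sec:pre}

\subsection{Lattices, cells and quantization noise}
A lattice $\Lambda\subset\RR^n$ is the set of integer combinations of a basis of $\RR^n$. A \emph{cell} of $\Lambda$ is a measurable set $\cV$ containing exactly one point of each coset of $\Lambda$. Its translates by $\Lambda$ form a lattice partition, and the associated LQN is a vector $\bU$ uniform over $\cV$. Logarithms are to base $2$, and $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence. Given a random variable $W$, we write $\bW$ for a vector of $n$ independent copies of it.

\subsection{Main result}
\begin{definition}
A random variable $W$ is \emph{admissible} if it has a density $f$ that vanishes outside some interval $[-A,A]$ and satisfies $0<a\le f\le b<\infty$ on it. We put $\rho=\log(b/a)$.
\end{definition}

The permissible variables of \cite{GE} are those for which $f$ is, in addition, continuous on $[-A,A]$.

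\begin{theorem}
\label{thm:main}
Let $W$ be admissible. For every $n\ge2$ there are a lattice in $\RR^n$ and a cell whose LQN satisfies
\begin{equation}
D(\bU\|\bW)\le 2\log(n\rho+1)+\rho+3. \label{eq:main}
\end{equation}
In particular, $\frac1nD(\bU\|\bW)\to0$ as $n\to\infty$.
\end{theorem}

Theorem~1 of \cite{GE} asserts that $\limsup\frac1nD(\bU\|\bW)=\xi$ with $\xi$ arbitrarily small. Here $\xi=0$. Appendix~\ref{app:order} shows that every $\xi>0$ can also be attained exactly.

\begin{corollary}
\label{cor:marg}
For the same lattices and cells, $\frac1n\sum_{i=1}^nD(U_i\|W)\to0$.
\end{corollary}

\subsection{Discrete counterpart}
For a lattice $\Lambda\subset\ZZ^n$, a discrete cell is a set of representatives of $\ZZ^n/\Lambda$, and the LQN is uniform over this set.

\begin{theorem}
\label{thm:disc}
Let $p$ be prime, and let $W$ have a strictly positive probability function $P$ on $\ZZ_p=\{0,\dots,p-1\}$. Put $\rho=\log(\max P/\min P)$. For every $n\ge1$ there are a lattice $p\ZZ^n\subset\Lambda\subset\ZZ^n$ and a discrete cell $\cV\subset\{0,\dots,p-1\}^n$ whose LQN satisfies
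\[
D(\bU\|\bW)\le 2\log(n\rho+1)+\log p+2.
\]
\end{theorem}

Since $\bU\bmod p=\bU$, this contains Theorem~2 of \cite{GE}. The conclusion of Corollary~\ref{cor:marg} holds here too, and Appendix~\ref{app:cor} proves both versions.

\section{The Lattice and Its Partition}
\label{sec:ens}
Let $m=n-1$, and let $T=[0,1)^m$ carry Lebesgue measure $\mu$. The construction depends on an integer $M\ge1$, a vector $\bg\in T$ and a measurable set $S\subset T$, all to be chosen in Section~\ref{sec:proof}. Define
\[
\Lambda=(\ZZ^m\times\{0\})+\ZZ\cdot(\bg,1/M).
\]
The slab $\cB=T\times[0,1/M)$ is a cell of $\Lambda$. Indeed, to bring a point into $\cB$, its last coordinate dictates which multiple of $(\bg,1/M)$ to subtract, and the other coordinates then dictate the vector of $\ZZ^m$.

We now move the points of $\cB$ so that, when possible, their first $m$ coordinates fall in $S$. For $\bx\in T$ put
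\[
\bx_j=(\bx+j\bg)\bmod 1,\qquad j=0,\dots,M-1.
\]
Let $J=J(\bx)$ be the least $j$ with $\bx_j\in S$, or $0$ if there is none. Let $\cV$ be the image of $\cB$ under the map
\[
(\bx,s)\longmapsto(\bx_J,\;s+J/M).
\]
This map cuts $\cB$ into finitely many measurable pieces and translates each by a vector of $\Lambda$. Hence $\cV$ is again a cell, and the map carries the uniform law on $\cB$ to the uniform law on $\cV$. Write the LQN as $\bU=(\bY,U_n)$ with $\bY\in T$. By construction:
\begin{itemize}
\item $\cV$ has volume $1/M$ and lies in $[0,1)^n$.
\item $\Pr(\bY\notin S)$ is the measure of the set of $\bx\in T$ for which none of $\bx_0,\dots,\bx_{M-1}$ lies in $S$.
\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\subsection{Most progressions meet a given set}
\begin{lemma}
\label{lem:hit}
For every $M$ and every $S$ with $\mu(S)>0$, some $\bg\in T$ gives $\Pr(\bY\notin S)\le 1/(M\mu(S))$.
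\end{lemma}

\begin{IEEEproof}
Draw $\bX$ and $\bg$ independently and uniformly from $T$. Given $\bg$, each $\bX_i=(\bX+i\bg)\bmod1$ is uniform, so $\bX_i$ is independent of $\bg$. For $j\ne i$ the vector $(j-i)\bg\bmod1$ is uniform, because $j-i$ is a nonzero integer. Hence $\bX_j=(\bX_i+(j-i)\bg)\bmod1$ is uniform given $\bX_i$.

Thus the $M$ points are uniform and pairwise independent. The number $N$ of indices $j$ with $\bX_j\in S$ therefore has mean $M\mu(S)$ and variance at most $M\mu(S)$. By Chebyshev's inequality,
\begin{equation}
\Pr(N=0)\le\frac{\mathrm{Var}\,N}{(\EE N)^2}\le\frac1{M\mu(S)}. \label{eq:cheb}
\end{equation}
The left side is the average over $\bg$ of $\Pr(\bY\notin S)$, so some $\bg$ does at least as well.
\end{IEEEproof}

\subsection{Choosing the set}
\label{sec:level}
We may assume that the support of $W$ is $[0,1]$. Indeed, a common scaling and translation changes neither the divergence nor $\rho$, and takes a cell to a cell of the scaled lattice. Then $a\le1\le b$, so $|\log f|\le\rho$ on $[0,1]$.

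Let $F(\bx)=\prod_{i=1}^mf(x_i)$ and $L=\lfloor m\rho\rfloor+1$. Since $a^m\le F<2^La^m$ on $T$, the $L$ sets
\[
\{\bx\in T:\ t\le F(\bx)<2t\},\quad t=a^m,2a^m,\dots,2^{L-1}a^m,
\]
partition $T$. As $\int_TF\,d\mu=1$, the integral of $F$ over one of them is at least $1/L$. Let $S$ be this set and $t$ its level. Because $F<2t$ on $S$,
\begin{equation}
1\le 1/\mu(S)\le 2tL. \label{eq:size}
\end{equation}
Because $F\ge t$ on $S$ and $F\ge2^{-L}t$ on all of $T$,
\begin{equation}
\log F(\by)\ge\log t-L\cdot\mathbf{1}\{\by\notin S\},\qquad \by\in T. \label{eq:low}
\end{equation}

\subsection{Bounding the divergence}
Take $M=\lceil2tL^2\rceil$. By (\ref{eq:size}), $M\mu(S)\ge L$ and $M\le4tL^2$. Lemma~\ref{lem:hit} provides $\bg$ with $\Pr(\bY\notin S)\le1/L$, so (\ref{eq:low}) gives $\EE\log F(\bY)\ge\log t-1$. The density of $\bU$ equals $M$ on $\cV\subset[0,1)^n$. Therefore
\begin{align}
D(\bU\|\bW)&=\log M-\EE\log F(\bY)-\EE\log f(U_n) \label{eq:div}\\
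&\le\log(4tL^2)-(\log t-1)+\rho \nonumber\\
&=2\log L+\rho+3. \nonumber
\end{align}
Since $L\le n\rho+1$, Theorem~\ref{thm:main} follows.

\section{Proof of Theorem~\ref{thm:disc}}
\label{sec:disc}
In the discrete setting we use Construction~A, as in \cite{GE}, with the level set in place of the typical set. Let $T=\ZZ_p^n$, let $\mu$ be the uniform probability measure on $T$, and put $f=pP$, $a=\min f$ and $m=n$. Then $F(\bx)=\prod_i f(x_i)$ is the density of $\bW$ with respect to $\mu$. The pigeonhole argument of Section~\ref{sec:level}, with $L=\lfloor n\rho\rfloor+1$, gives $S$ and $t$ satisfying (\ref{eq:size}) and (\ref{eq:low}). Let $M=p^k$, where $k\ge0$ is the least integer with $p^k\ge2tL^2$. Then $M\mu(S)\ge L$ and $M\le2ptL^2$.

Draw $\bX\in\ZZ_p^n$ and $G\in\ZZ_p^{k\times n}$ independently and uniformly. For $\bu\in\ZZ_p^k$, the point $\bX+\bu G$ is uniform and independent of $G$. For $\bv\ne\bu$, the vector $(\bv-\bu)G$ is uniform. So these $M$ points are pairwise independent, and (\ref{eq:cheb}) applies. Hence, for some $G$, at most a fraction $1/L$ of the cosets of the row space $\cC$ of $G$ miss $S$.

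Let $\Lambda=\cC+p\ZZ^n$. Form $\cV$ by choosing one point from each coset of $\cC$ in $\ZZ_p^n$, inside $S$ whenever possible. This is a discrete cell with $p^n/|\cC|$ points, and $\Pr(\bU\notin S)\le1/L$. By (\ref{eq:low}) and $|\cC|\le M$,
\begin{align*}
D(\bU\|\bW)&=\log|\cC|-\EE\log F(\bU)\\
&\le\log(2ptL^2)-(\log t-1)\\
&=2\log L+\log p+2,
\end{align*}
which proves Theorem~\ref{thm:disc}.

\section{Summary}
For a density supported on a compact interval and bounded above and away from zero there, LQN can be brought within divergence $O(\log n)$ of the i.i.d.\ law. It suffices to adjoin one vector to a scaled copy of $\ZZ^{n-1}$. The analysis consists of one use of the pigeonhole principle and one use of Chebyshev's inequality.

\appendices

\section{Proof of Corollary~\ref{cor:marg}}
\label{app:cor}
Let $\tilde\bU$ have independent components with the same marginals as $\bU$. Since $\bW$ also has independent components, splitting the logarithm gives
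\[
D(\bU\|\bW)=D(\bU\|\tilde\bU)+\sum_{i=1}^nD(U_i\|W).
\]
The first term on the right is nonnegative. Hence the bounds of Theorems~\ref{thm:main} and~\ref{thm:disc} also hold for $\sum_iD(U_i\|W)$, and it remains to divide by $n$.

\section{Attainable Values of the Divergence}
\label{app:order}
The following two remarks concern an admissible $W$. Neither is used in the proofs above.

\emph{Every limit $\xi>0$ is attained.} In Section~\ref{sec:proof} take instead $M=\lceil2^{n\xi+1}tL^2\rceil$. We still have $\Pr(\bY\notin S)\le1/L$ for a suitable $\bg$. Since $F<2t$ on $S$ and $F<2^Lt$ on $T$, it follows together with (\ref{eq:low}) that
\[
\log t-1\le\EE\log F(\bY)\le\log t+2.
\]
Thus (\ref{eq:div}) gives $D(\bU\|\bW)=n\xi+O(\log n)$.

\emph{The order $\log n$ in (\ref{eq:main}) is optimal unless $W$ is uniform.} Suppose that $W$ is not uniform, and let $F_n$ be the density of $\bW$. Then $\log F_n(\bW)$ is a sum of $n$ bounded i.i.d.\ variables of positive variance. By the Berry--Esseen theorem, the distribution function of the standardized sum is uniformly within $O(n^{-1/2})$ of the standard normal one. So the sum falls in any interval of length one with probability at most $q=c/\sqrt n$, where $c$ depends only on $f$.

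Let $\bU$ be uniform over any set of volume $v\in(0,\infty)$, with $D(\bU\|\bW)<\infty$. Put $Z=\log(vF_n(\bU))$, so that $D(\bU\|\bW)=-\EE Z$. Where $Z\ge z$, the density $1/v$ of $\bU$ is at most $2^{-z}F_n$. Hence $\Pr(z\le Z<z+1)\le q2^{-z}$, and summing gives $\Pr(Z\ge z)\le2q2^{-z}$ for all real $z$. Integrating this tail from $z=\log(2q)$ yields $\EE Z\le\log(2q)+\log e$. Therefore
\[
D(\bU\|\bW)\ge\tfrac12\log n-\log(2ec).
\]

\end{document}
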